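# Online Model Selection without a Model of the Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best model identification in rested bandits, where the expected loss of an arm decreases as the arm is trained. Cella, Gentile and Pontil designed policies for this problem that are given the functional form of the losses. We determine how much additional training replaces this knowledge. We give one polynomial-time policy, told nothing about the form, whose regret is within logarithmic factors of the minimax regret of *every* convex family of completely monotone curves that includes the constants. If a full training run takes $T$ steps, the policy spends at most $(1+o(1))\log^2T/(2\pi^2)$ runs, for any number $K\le T$ of arms. For $\log^2T\le K\le T^{o(1)}$ this is optimal, constant included: saving any fixed fraction of the budget costs a power of $T$ in regret. When the arms share $r$ unknown shapes of bounded oscillation, $r+3$ runs suffice and $r+1$ are necessary. When the curves are only known to be decreasing and convex, all $K$ arms must be trained.

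## 1 Introduction

Rested bandits describe sequential decisions among options that change only when they are used. A natural application is model selection. Each of $K$ arms is a learning algorithm, a pull trains it for one more step, and the feedback is a noisy reading of its current loss. The expected loss $\mu_i(\tau)$ of arm $i$ after $\tau$ pulls is its *learning curve*. Cella, Gentile and Pontil [1] proposed to judge a policy by the loss of the model it returns, in the state in which it returns it, against the best model trained for a full run of $T$ steps.

A policy that cannot afford $K$ full runs has to extrapolate. In [1] this is made possible by the assumption

$$\mu_i(\tau)=\frac{\alpha_i}{\tau^{\rho}}+\beta_i ,\tag{1}$$

with $\rho$ known. Later work replaces (1) by inverse polynomials [2] or by diminishing returns [3, 4]. Each choice comes with its own policy, and the choice has to be made before any curve is seen.

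Assumption (1) says two things: the curves resemble one another, and we know what they look like. The first has empirical support [9, 10]. The second cannot be checked from the beginning of a run, since two families may agree there and disagree at the end. A bandit policy can, however, train a few arms to the end and learn from them how to extrapolate the rest. This leads to our question:

*How many full training runs is it worth to know the form of the learning curves?*

**Contributions.** We compare a policy that is not told the family of curves with the best policy that is told the family and has budget $T$, as in [1]. Every convex family containing the constant curves is allowed, parametric or not. We ask what budget lets the first policy match the second, up to logarithmic factors, on all these families at once.

| What is known about the family | Budget, in full runs | Results |
|---|---|---|
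| It has $r$ unknown shapes of bounded oscillation | between $r+1$ and $r+3$ | Theorems 2, 5 |
| Its curves are completely monotone | $(1+o(1))\dfrac{\log^2T}{2\pi^2}$ | Theorems 3, 6 |
| Its curves are decreasing and convex | $K$ | Corollary 1 |

The ranges of $K$ for the lower bounds are given in the statements. The second row is our main result. Completely monotone curves include all positive combinations of power laws and decaying exponentials, with arbitrary exponents. For such curves our policy competes even with a policy that is given the convex hull of the $K$ true curves and the constants.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\|f\|_n^2=\sum_{\tau\le n}f(\tau)^2$. An interval is a set of consecutive integers. Logarithms are natural, and $\tilde O$ hides powers of $\log T$.

## 2 Related works

The closest works fix a parametric family. Cella et al. [1] analyze elimination policies under (1), and Takemori et al. [2] bound the probability of misidentification for inverse polynomial losses. Rising bandits [3] assume only monotonicity and diminishing returns. Mussi et al. [4] study the regret of [1] under those assumptions, using constant or linear extrapolation. Successive Halving and Hyperband [5, 6] need no model, but they compare current losses and so have to wait for the curves to level off. In all these works the form of the extrapolation is chosen in advance. Our policy learns it from the other arms.

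Adaptation has recently been studied for improving bandits, under the competitive ratio for cumulative reward. Blum et al. [7] learn a curvature exponent from past instances, and Li [8] adapts to the scale, that exponent and the horizon. These results adapt to a few scalars. We know of no earlier policy that adapts to the whole family of curves, and of no lower bound on the cost of doing so.

Using completed runs to predict partial ones is an existing idea. Chandrashekaran and Lane [9] fit affine transformations of earlier curves. Bi-fidelity approximation [11, 12] uses cheap simulations to select a few expensive ones, and transfers linear coefficients from the former to the latter. Our estimator follows this pattern. What we add is its minimax analysis under noise, uniformly over families, together with matching lower bounds on the number of runs.

Several of our tools are classical. We use the modulus of continuity of Donoho and Liu [15], a multiscale statistic as in [16], and the skeleton bound of Goreinov and Tyrtyshnikov [13], with exchange steps as for barycentric spanners [14]. Squared logarithms are familiar from the entropy of Laplace transforms [18] and the numerical rank of Cauchy matrices [19]. Our interpolation nodes are those of Newman [20] and Ganelius [21]. Finally, Brown and Grabovsky [17] show that extrapolating a single completely monotone curve far beyond the data is badly conditioned. Complete monotonicity plays a different role here: it limits the number of ways in which runs can begin.

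## 3 Learning setting

Let $2\le K\le T$. A *curve* is a nonincreasing function $[T]\to[0,1]$, and an *instance* is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of curves. The $\tau$-th pull of arm $i$ returns

$$X_i(\tau)=\mu_i(\tau)+\xi_i(\tau),$$

where the $\xi_i(\tau)$ are independent standard Gaussians. The guarantees of our policy hold unchanged for independent 1-subgaussian noise.

A policy with *budget* $B$ makes at most $B$ pulls, at most $T$ of them on any one arm. It may be adaptive and randomized, and it outputs an arm $i_{\rm out}$ that it has pulled. If $\tau_i$ is the final number of pulls of arm $i$, the regret is

$$R(\mu)=\mu_{i_{\rm out}}(\tau_{i_{\rm out}})-\min_i\mu_i(T)\in[0,1].$$

For $B=T$ this is the criterion of [1]. In general, $T$ is the number of training examples and $B/T$ is the computation spent, measured in full runs.

A *family* is a convex set $\mathcal C$ of curves that contains all constant curves. Its *informed regret* is

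$$R^*(\mathcal C)=\inf\ \sup_{\mu\in\mathcal C^K}\mathbb E[R(\mu)],$$

where the infimum runs over all policies with budget $T$, which may depend on $\mathcal C$.

**Definition.** A family has *type $(r,q)$ at depth $n$* if there is a linear space $V\subseteq\mathbb R^n$ such that:

1. $V$ contains the constants and $\dim V\le r+1$;
2. for each $v\in V$, the set $[n]$ splits into at most $q$ intervals on each of which $v$ is monotone;
3. each $f\in\mathcal C$ satisfies $\|f-v\|_n\le1$ for some $v\in V$.

We omit the depth when this holds for all $n\in[T]$.

Curves $\alpha g+\beta$, for any one nonincreasing shape $g$, give type $(1,1)$. This covers (1). Curves $\beta+\sum_{l\le r}\alpha_l\tau^{-\rho_l}$ with common exponents give type $(r,r)$, by Descartes' rule of signs. Our policy is not given $V$, $r$ or $q$.

A curve is *completely monotone* if

$$f(\tau)=\int_{[0,\infty)}e^{-s(\tau-1)}\,dm(s)$$

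for a positive measure $m$ of mass at most one. These curves form a family $\mathcal M$. It contains $\tau^{-\rho}$ for every $\rho>0$, the curve $1/(1+\log\tau)$, and all their mixtures. Up to scaling, it also contains the objective value of gradient descent on any least squares problem, with step size below the inverse of the largest Hessian eigenvalue.

## 4 Main trade-offs and lower bounds

Two quantities limit even an informed policy. The first measures how far apart two curves can end when $n$ pulls cannot tell them apart:

$$\omega_{\mathcal C}(n)=\sup\{f(T):\ f\in\mathcal C-\mathcal C,\ \|f\|_n\le1\}.$$

Since $\mathcal C$ contains the constants, $\omega_{\mathcal C}(n)\ge n^{-1/2}$. The second balances the loss from giving up $m$ steps of training against the precision that $m$ observations buy:

$$u_{\mathcal C}(m)=\sup_{f\in\mathcal C}\{f(T-m+1)-f(T)\},\qquad \nu_{\mathcal C}=\min_{m\in[T]}\Big\{u_{\mathcal C}(m)+\frac1{\sqrt m}\Big\}.$$

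**Theorem 1.** *Every family satisfies*

$$R^*(\mathcal C)\ge\tfrac1{64}\max\big\{\omega_{\mathcal C}(\lfloor 2T/K\rfloor),\ \nu_{\mathcal C}\big\}.$$

All proofs are in the appendix. A policy that is not told the family faces a further difficulty.

**Example 1.** Let $\mu_1=g$ and $\mu_2=g/2+\beta$, with $g$ unknown. Short runs may reveal this relation. But arm 1 is the better one exactly when $g(T)<2\beta$, and deciding this can take a nearly complete run. Whichever arm is used for that run may turn out to be the wrong one. A second run is then needed.

The next theorem shows that each unknown shape can cost one run.

**Theorem 2.** *Let $T$ be large enough, $1\le r<K\le T^{1/24}$ and $\eta\in(0,1)$. For every policy with budget $B\le(r+1-\eta)T$ there are a family $\mathcal C$ of convex curves, of type $(r,r+2)$, and an instance $\mu\in\mathcal C^K$ such that*

$$\mathbb E[R(\mu)]\ge\frac{\eta}{16(r+1)^2},\qquad R^*(\mathcal C)=O(K^3T^{-1/4}).$$

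*Moreover, $\nu_{\mathcal C}=O(T^{-1/3})$, and $\omega_{\mathcal C}(n)=O(r^2T^{-1/4})$ at $n=(r+1)\lfloor\sqrt T\rfloor$.*

Taking $r=K-1$ settles our question under the standard assumptions of rising bandits.

**Corollary 1.** *Let $T$ be large enough, $K\le T^{1/24}$ and $\eta\in(0,1)$. Every policy with budget $(K-\eta)T$ has worst-case expected regret $\Omega(\eta T^{1/24})\,R^*(\mathcal C)$ on some family of convex curves. With budget $KT$, a single policy has expected regret $O(\sqrt{\log T})\,R^*(\mathcal C)$ on every family.*

For completely monotone curves the barrier is much lower.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $T$ and all $\log^2T\le K\le T^\gamma$. For every policy with budget*

$$B\le(1-\eta)\,\frac{\log^2T}{2\pi^2}\,T$$

*there are a family $\mathcal C\subseteq\mathcal M$ and an instance $\mu\in\mathcal C^K$ with $\mathbb E[R(\mu)]\ge T^{\gamma}R^*(\mathcal C)$.*

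The proof builds almost $\log^2T/(2\pi^2)$ decaying exponentials that remain linearly independent at the level of the noise. Each marks the beginning of one arm. One of the arms also ends slightly lower than the others. An informed policy knows which mark announces this ending. Any other policy has to search for it one run at a time.

## 5 Estimation of the final losses

We now estimate all $K$ final losses from $n$ pulls of each arm and a few complete runs, which we call *pilots*.

Let $\lambda=\sqrt{10\log T}$, and let $\bar X_i$ be the mean of $X_i(1),\dots,X_i(n)$. Form a matrix with one row per arm and one column per interval $I\subseteq[n]$:

$$A_{iI}=\frac1{\sqrt{|I|}}\sum_{\tau\in I}\big(X_i(\tau)-\bar X_i\big).$$

A nonsingular $k\times k$ submatrix $S=A_{P,Q}$ defines coefficients and a residual,

$$(c_{ip})=A_{\cdot,Q}\,S^{-1},\qquad \Gamma_{iI}=A_{iI}-\sum_{p\in P}c_{ip}A_{pI}.$$

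Call $S$ *dominant* if no exchange of at most one row and at most one column multiplies $|\det S|$ by more than 2.

**Choice of pilots.** Start from $k=0$, with $\det S=1$ and $\Gamma=A$. While $\max|\Gamma_{iI}|>6(k+1)^2\lambda$, do the following.

1. Add to $S$ the row and the column of a largest entry of $|\Gamma|$, increasing $k$ by one.
2. Make exchanges that more than double $|\det S|$ until $S$ is dominant.

The final set of rows $P$ is the set of pilots. Every addition or exchange more than doubles $|\det S|$, so Hadamard's inequality shows that the procedure takes polynomial time.

**Prediction.** Train each pilot to $T$ and set

$$Z_p=\min_{m\in[T]}\Big\{\frac1m\sum_{\tau>T-m}X_p(\tau)+\frac{\lambda}{\sqrt m}\Big\},\qquad \widehat\mu_i=\bar X_i+\sum_{p\in P}c_{ip}\,(Z_p-\bar X_p).\tag{2}$$

Thus, if an arm begins like a combination of pilots, we predict that it ends like the same combination.

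**Theorem 4.** *Let $\mathcal C$ have type $(r,q)$ at depth $n$, and let $\mu\in\mathcal C^K$. With probability at least $1-1/T$ there are at most $r$ pilots, and for all arms $i$,*

$$|\widehat\mu_i-\mu_i(T)|\le 11(r+1)^2\lambda\sqrt{2q(1+\log n)}\;\omega_{\mathcal C}(n)+4r\lambda\,\nu_{\mathcal C}.$$

The estimator does not involve $\mathcal C$, so the bound holds for every family that contains the instance. The reason is that, up to noise, the prediction error is the final value of a function in a small multiple of $\mathcal C-\mathcal C$. The choice of pilots forces this function to be small on $[n]$.

## 6 Regret minimization

Our policy commits to the arm with the best prediction.

> **Algorithm 1: Explore, Pilot, Commit (EPC)**
>
> **Input:** depth $n\in[T]$ and budget $B\ge Kn$.
>
> 1. Pull every arm $n$ times.
> 2. Choose the pilots $P$ as in Section 5. If $Kn+(|P|+1)T>B$, output any arm and stop.
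> 3. Train the pilots to $T$ and compute (2).
> 4. Train an arm $i_{\rm out}\in\arg\min_i\widehat\mu_i$ to $T$ and output it.

**Theorem 5.** *Let $\mathcal C$ have type $(r,q)$ at depth $n$, and let $B\ge Kn+(r+1)T$. On every $\mu\in\mathcal C^K$, EPC makes at most $Kn+(r+1)T$ pulls with probability at least $1-1/T$, and*

$$\mathbb E[R(\mu)]=O\big((r+1)^2\sqrt q\,\log T\big)\,\big(\omega_{\mathcal C}(n)+\nu_{\mathcal C}\big).$$

*In particular, with $n=\lfloor2T/K\rfloor$ and $B\ge(r+3)T$,*

$$\mathbb E[R(\mu)]=O\big((r+1)^2\sqrt q\,\log T\big)\,R^*(\mathcal C).$$

*The implied constants are absolute.*

For fixed $r$, Theorems 2 and 5 place the required budget between $r+1$ and $r+3$ runs. The gap closes when a depth $n=o(T/K)$ is enough for extrapolation. On the families of Theorem 2, for instance, EPC has regret $\tilde O(T^{-1/4})$ with $r+1+o(1)$ runs. With $r+1-\eta$ runs, the worst-case regret of every policy stays bounded away from zero.

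As an illustration, consider (1) with fixed $\rho>0$, $\alpha_i,\beta_i\ge0$ and $\alpha_i+\beta_i\le1$. Comparing averages over the two halves of $[n]$, as in [1], gives $\omega(n)=O(n^{-1/2})$. Also $u(m)=O(mT^{-1-\rho})$ for $m\le T/2$. Hence, for $2K/T\le\eta\le1$, EPC with budget $(2+\eta)T$ has regret

$$\tilde O\Big(\sqrt{K/(\eta T)}+T^{-(1+\rho)/3}\Big).$$

It achieves this without knowing that the curves are power laws.

### 6.1 A universal policy

We now remove the assumption of a few shared shapes. At the resolution allowed by the noise, completely monotone curves always have few shapes.

**Proposition 1.** *For every $\eta>0$ there is $C_\eta$ such that, at every depth $n$, the family $\mathcal M$ has type $(r,2r+1)$ for some*

$$r\le(1+\eta)\frac{\log^2n}{2\pi^2}+C_\eta .$$

Our main result follows.

**Theorem 6.** *For every $\eta>0$ there is $C'_\eta$ such that the following holds for all $2\le K\le T$. Run EPC with depth $n=\lfloor2T/K\rfloor$ and budget*

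$$B=\Big((1+\eta)\frac{\log^2(2T/K)}{2\pi^2}+C'_\eta\Big)T.$$

*Then, simultaneously for all families $\mathcal C\subseteq\mathcal M$,*

$$\sup_{\mu\in\mathcal C^K}\mathbb E[R(\mu)]\le C'_\eta\,(\log T)^6\,R^*(\mathcal C).$$

For $\log^2T\le K\le T^{o(1)}$, Theorems 3 and 6 give a sharp threshold at $\log^2T/(2\pi^2)$ runs. A constant factor above it, one policy is within logarithmic factors of all informed policies. A constant factor below it, every policy loses a power of $T$ to one of them.

The budget in Theorem 6 is only a ceiling. By Theorem 5, if the arms happen to share one shape, the same policy stops within four runs with high probability.

## 7 Conclusions and open problems

In best model identification, knowledge of the form of the learning curves can be replaced by a few well-chosen complete runs. We have determined their number asymptotically for completely monotone curves, exactly for convex curves, and within an additive 2 for curves with $r$ shared shapes.

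Several questions remain. We have not optimized the logarithmic factors in the regret, and they are large at practical horizons. We do not know the exact threshold when $K$ is a fixed power of $T$. Finally, a nonconvex family, such as power laws with arm-dependent exponents, is covered only through its convex hull, whose informed regret may be larger.

---

# Appendix

The proofs are grouped by the section in which the results are stated. We drop the subscript $\mathcal C$ when it is clear. Since $\mathcal D=\mathcal C-\mathcal C$ is convex and symmetric, rescaling gives, for $s>0$,

$$f\in s\mathcal D\quad\Longrightarrow\quad|f(T)|\le\max\{s,\|f\|_n\}\,\omega(n).\tag{3}$$

## A Proofs for Section 4

### A.1 Three lemmas

**Lemma 1.** *Let $\mu,\mu'$ differ only in arm $j$. For any policy, and any event $\mathcal E\subseteq\{\tau_j\le m\}$ determined by its pulls and its output,*

$$|\mathbb P_\mu(\mathcal E)-\mathbb P_{\mu'}(\mathcal E)|\le\tfrac12\|\mu_j-\mu_j'\|_m .$$

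*Proof.* Draw all $X_i(\tau)$ in advance. The event is a function of the policy's random seed, the observations of the other arms, and $X_j(1),\dots,X_j(m)$. The two laws of these variables have Kullback–Leibler divergence $\|\mu_j-\mu'_j\|_m^2/2$. Apply Pinsker's inequality. ∎

**Lemma 2.** *If $\mathcal C$ is compact, its span has dimension at most $D$, and $Kn\le T$, then*

$$R^*(\mathcal C)\le2\big(1+\sqrt D+\sqrt{2\log K}\big)\,\omega(n)+u(Kn).$$

*Proof.* Pull each arm $n$ times and let $\hat f_i$ minimize $\|X_i-f\|_n$ over $f\in\mathcal C$. Spend the rest of the budget on an arm minimizing $\hat f_i(T)$, and output it. This arm receives at least $T-Kn+1$ pulls. The regret is therefore at most $2\max_i|\hat f_i(T)-\mu_i(T)|+u(Kn)$.

Let $\Pi$ be the orthogonal projection onto the span of the restrictions of $\mathcal C$ to $[n]$. Replacing $X_i$ by $\Pi X_i$ does not change the minimizers, and projection onto a convex set is nonexpansive. Hence $\|\hat f_i-\mu_i\|_n\le\|\Pi\xi_i\|_n$. Gaussian concentration gives $\mathbb E\max_i\|\Pi\xi_i\|_n\le\sqrt D+\sqrt{2\log K}$, and (3) completes the proof. ∎

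The next lemma is the source of the constant $2\pi^2$ in both the upper and the lower bound.

**Lemma 3.** *Fix $\theta>0$, and for $j\ge1$ let $s_j=\pi\sqrt{2j/\theta}$ and $t_j=e^{s_j}$.*

*(a) As $x=e^s\to\infty$,* $\displaystyle\prod_{j:\,s_j\le s+\sqrt s}\frac{|x-t_j|}{x+t_j}\le x^{-\theta/2+o(1)}$.

*(b) As $j\to\infty$,* $\displaystyle\prod_{i\ne j}\frac{|t_j-t_i|}{t_j+t_i}\ge t_j^{-\theta/2-o(1)}$.

*Proof.* Let $\psi(v)=\log\coth(|v|/2)$, so that $|x-t_j|/(x+t_j)=e^{-\psi(s-s_j)}$. The function $\psi$ is positive and decreasing in $|v|$, and it is $O(e^{-|v|})$ for $|v|\ge1$. Moreover,

$$\int_0^\infty\psi=2\sum_{l\text{ odd}}\frac1{l^2}=\frac{\pi^2}4 .$$

We have $s_{j+1}-s_j=2\pi^2/(\theta(s_j+s_{j+1}))$. So all gaps that meet the window $[s-\sqrt s,s+\sqrt s]$ have lengths between numbers $\delta_-\le\delta_+$, both equal to $(1+o(1))\pi^2/(\theta s)$.

For (a), we may assume that $s$ is not a node. On each side of $s$, the $l$-th nearest node is within $l\delta_+$, provided $l\delta_+\le\sqrt s$. The sum of $\psi(s-s_j)$ over the window is thus at least

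$$\frac2{\delta_+}\int_{\delta_+}^{\sqrt s}\psi=(1-o(1))\frac{\theta s}2 .$$

For (b), put $s=s_j$. The other nodes in the window contribute at most

$$2\sum_{l\ge1}\psi(l\delta_-)\le\frac{\pi^2}{2\delta_-}=(1+o(1))\frac{\theta s}2 .$$

There are $O((s+v)^2)$ nodes within distance $v$ of $s$. By the exponential decay of $\psi$, the nodes outside the window contribute $o(1)$. ∎

### A.2 Proof of Theorem 1

Fix a policy with budget $T$, and let $n=\lfloor2T/K\rfloor$.

*The term $\omega$.* Take $f,f'\in\mathcal C$ such that $g=f-f'$ has $\|g\|_n\le1$ and $g(T)>0$. Consider the instance in which every arm has curve $f$.

Since $n+1>2T/K$, at most $(K-1)/2$ arms are pulled more than $n$ times. Hence at least $(K-1)/2\ge K/4$ of the events

$$\mathcal E_j=\{\tau_j\le n,\ i_{\rm out}\ne j\}$$

occur. Some $\mathcal E_j$ therefore has probability at least $1/4$.

Replace the curve of arm $j$ by $f-g/4\in\mathcal C$. By Lemma 1, $\mathcal E_j$ still has probability at least $1/8$, and on it the regret is at least $g(T)/4$. Thus $R^*\ge\omega(n)/32$.

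*The term $\nu$.* We have $\nu\le1$, since $u(1)=0$. Let $m\in[T]$ be the largest integer with $m^{-1/2}\ge\nu/2$. If $m=T$, then $\nu\le2\omega(n)\le64R^*$ and we are done. Otherwise $u(m+1)>\nu/2$, so some $f\in\mathcal C$ has $f(T-m)-f(T)>\nu/2$.

Define two instances in $\mathcal C^K$. In both, $\mu_1=f/2+1/4$ and arms $3,\dots,K$ are constant at 1. Arm 2 is the constant $\mu_1(T)\pm\nu/8$. Let $\mathcal E=\{\tau_2\le m,\ i_{\rm out}\ne2\}$. Lemma 1 gives

$$|\mathbb P_+(\mathcal E)-\mathbb P_-(\mathcal E)|\le\sqrt m\,\nu/8\le1/4 .$$

In the minus instance, the regret on $\mathcal E$ is at least $\nu/8$. In the plus instance, outside $\mathcal E$, either $i_{\rm out}\ne1$ or $\tau_1<T-m$, and the regret is again at least $\nu/8$. The two expected regrets sum to at least $\frac34\cdot\frac\nu8$. Hence $R^*\ge3\nu/64$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Construction.* Let $N=\lfloor\sqrt T\rfloor$ and $c=1-\eta/(r+1)\ge1/2$. Put $h(\tau)=\frac12(\tau/T-c)_+$ and $H=h(T)=\eta/(2(r+1))$. For $j\in[r+1]$ and $i\in[r]$ define

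$$g_i^j(\tau)=\frac1r\Big(i-\frac\tau N\Big)_++\Big(1-\frac\tau T\Big)+\mathbb 1\{i\ne j\}\,h(\tau).$$

These functions are convex and decreasing, with values in $[0,2]$. Instance $j$ has

$$\mu^j_i=\frac12g^j_i\quad(i\le r),\qquad\mu^j_{r+1}=\frac1{4r}\sum_{i\le r}g_i^j+\frac H8 ,$$

and its remaining arms are constant at 1.

Let $\mathcal C_j$ be the convex hull of these curves and the constants. It lies in the span of $1,g_1^j,\dots,g_r^j$, whose elements have at most $r+2$ affine pieces. So $\mathcal C_j$ has type $(r,r+2)$.

*Lower bound.* If $j\le r$, arm $j$ ends at $0$ and all other arms end at $H/8$ or above. If $j=r+1$, arm $j$ ends at $3H/8$ and all others end at $H/2$ or above. In both cases $\mu^j_j$ decreases by at least $1/(8T)$ per step, so returning arm $j$ with at most $cT$ pulls costs at least $H/4$. In instance $j$, the regret on $\{\tau_j\le cT\}$ is therefore at least $H/8$.

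The curve $\mu_i^j$ is the same for all $j\ne i$. Let the reference instance give each arm $i$ this common curve. Instance $j$ differs from the reference only in arm $j$, and only after time $cT$.

Since $B\le(r+1)cT$, some $j\in[r+1]$ has $\mathbb P(\tau_j\le cT)\ge1/(r+1)$ in the reference instance. By Lemma 1 the same holds in instance $j$. The expected regret there is at least $H/(8(r+1))$, as claimed.

*Informed regret.* Let $n=(r+1)N$, so that $Kn\le T/2$ for large $T$. Suppose $f=\beta+\sum_iw_ig_i^j$ has $\|f\|_n\le1$.

The function $f$ is affine on each of the $r+1$ consecutive blocks of length $N$. Its slope on a block is at most $\sqrt{12/(N(N^2-1))}\le4N^{-3/2}$ in absolute value. The slopes on blocks $i$ and $i+1$ differ by $w_i/(rN)$, so $|w_i|\le8rN^{-1/2}$. Also $|f(\tau)|\le N^{-1/2}$ for some $\tau$. Therefore

$$|f(T)|\le N^{-1/2}+2\|w\|_1\le17r^2N^{-1/2}.$$

This bounds $\omega(n)$. For $m\le T/2$ we have $u(m)\le m/T$, so $\nu=O(T^{-1/3})$. Lemma 2 now gives $R^*(\mathcal C_j)=O(K^3T^{-1/4})$. This proves Theorem 2.

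For Corollary 1, take $r=K-1$. The ratio of the two regrets is $\Omega(\eta T^{1/4}/K^5)=\Omega(\eta T^{1/24})$. With budget $KT$, train all arms and output a minimizer of the $Z_i$ defined in (2). By (9) below, the expected regret is at most $2\lambda\nu+1/T$. Since $1/T\le\nu$, Theorem 1 gives the second claim. ∎

### A.4 Proof of Theorem 3

Set

$$\epsilon=\frac\eta8,\qquad b=\frac{\epsilon^2}3,\qquad y_1=13^{-1/\epsilon},\qquad\gamma=\frac{by_1}4 .$$

Then $12\gamma\le b/4$ and $10\gamma<\epsilon/2$. Asymptotic notation refers to $T\to\infty$ with $\eta$ fixed.

**Step 1: distinguishable beginnings.** Take the nodes of Lemma 3 with $\theta=1-\epsilon$. Keep those in $[T^\epsilon,T^{1-\epsilon}]$ and relabel them $t_1,\dots,t_d$. Then

$$d=(1-\epsilon)(1-2\epsilon)\frac{\log^2T}{2\pi^2}+O(1)\le K .$$

Let $x_i=(t_i-1)/(t_i+1)$ and $\phi_i(\tau)=x_i^{\tau-1}$ for $\tau\ge1$. We claim that for all $w\in\mathbb R^d$,

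$$\Big\|\sum_iw_i\phi_i\Big\|_{\ell_2(\mathbb N)}\ge T^b\|w\|_\infty .\tag{4}$$

Fix $j$ and expand

$$G(z)=\frac1{1-x_jz}\prod_{i\ne j}\frac{z-x_i}{1-x_iz}=\sum_{\tau\ge1}G_\tau z^{\tau-1}.$$

The product has modulus one on the unit circle, so $\sum_\tau G_\tau^2=(1-x_j^2)^{-1}$. The inner product of $(G_\tau)$ with $\sum_iw_i\phi_i$ is $\sum_iw_iG(x_i)=w_jG(x_j)$. Moreover,

$$\frac{|x_j-x_i|}{1-x_ix_j}=\frac{|t_j-t_i|}{t_j+t_i},\qquad\frac1{1-x_j^2}\ge\frac{t_j}4 .$$

By Cauchy–Schwarz and Lemma 3(b), the left side of (4) is at least

$$|w_j|\,\frac{\sqrt{t_j}}2\,t_j^{-\theta/2-o(1)}=|w_j|\,t_j^{\epsilon/2-o(1)}\ge|w_j|\,T^b .$$

This proves (4).

Let $n_0=\lceil T^{1-\epsilon/2}\rceil$. We have $\phi_i(\tau)\le\exp(-(\tau-1)/T^{1-\epsilon})$. So the $\ell_2$ norm of $\phi_i$ on $\tau>n_0$ is smaller than any fixed power of $1/T$. We call such terms negligible.

**Step 2: a hidden ending.** Let $k=\lceil\frac b4\log T\rceil$, $a=T^{-1/2+12\gamma}$ and $y=y(\tau)=y_1^{\tau/T}$. Define

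$$h_\pm=\frac a2\big[(1+y)^k\pm(1-y)^k\big],\qquad h=h_+-h_-=a(1-y)^k .$$

Both $h_+$ and $h_-$ are polynomials in $y$ of degree at most $k$ with nonnegative coefficients. They are therefore nonnegative combinations of constants and decaying exponentials, and

$$0\le h_\pm\le a2^k\le2T^{-1/2+b/2},\qquad\Big|\frac{dh_\pm}{d\tau}\Big|=O\Big(\frac{\log T}T\Big)h_\pm .\tag{5}$$

We have $\gamma\log T\le ky_1\le\gamma\log T+y_1$. For $\tau\le m:=\lfloor(1-\epsilon)T\rfloor$ we have $y\ge13y_1$. Hence

$$\|h\|_m\le\sqrt T\,a\,e^{-13ky_1}\le T^{-\gamma},\qquad h(T)\ge a\,e^{-2ky_1}\ge\tfrac12T^{-1/2+10\gamma}.\tag{6}$$

For $\tau=T-o(T)$ we have $y\le2y_1$, and so

$$h_\pm(\tau)\le a\,e^{2ky_1}\le2T^{-1/2+14\gamma}.\tag{7}$$

In the reference instance, arm $i\le d$ has curve $\phi_i/2+h_+$, and the other arms are constant at 1. Instance $j\in[d]$ changes arm $j$ to $\phi_j/2+h_-$. By (5), all these curves lie in $\mathcal M$. Let $\mathcal C_j\subseteq\mathcal M$ be the convex hull of the curves of instance $j$ and the constants.

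**Step 3: the informed regret is small.** Let $n_1=\lfloor T^{1-10\gamma}\rfloor$, so that $n_0=o(n_1)$ and $Kn_1=o(T)$. Take $f\in\mathcal C_j-\mathcal C_j$ with $\|f\|_{n_1}\le1$. We can write $f=\beta+\Phi+\Psi$, where $\beta$ is a constant and

$$\Phi=\frac12\sum_iw_i\phi_i,\qquad\Psi=w_jh_-+\sum_{i\ne j}w_ih_+,\qquad\|w\|_1\le2 .$$

By (5), there is a constant $\beta'$ with

$$\|\beta+\Psi-\beta'\|_{2n_0}=O\big(n_0^{3/2}\,T^{-3/2+b/2}\log T\big)=o(1).$$

On $(n_0,2n_0]$ the term $\Phi$ is negligible, so $|\beta'|\sqrt{n_0}\le1+o(1)$. It follows that $\|\Phi\|_{n_0}\le2+o(1)$, and then (4) gives $\|w\|_\infty\le6T^{-b}$. Using (5) again,

$$|\Psi|\le12\,d\,T^{-1/2-b/2}=o(T^{-1/2}).$$

Thus $f=\beta+o(T^{-1/2})$ uniformly on $(n_0,T]$. The constraint $\|f\|_{n_1}\le1$ now gives $|f(T)|\le2n_1^{-1/2}$. We conclude that $\omega(n_1)=O(T^{-1/2+5\gamma})$.

By (5), (7) and $K\le T^\gamma$,

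$$u(Kn_1)=O\Big(Kn_1\,\frac{\log T}T\,T^{-1/2+14\gamma}\Big)=O\big(T^{-1/2+5\gamma}\log T\big).$$

Lemma 2 with $D=d+1$ yields

$$R^*(\mathcal C_j)=O\big(T^{-1/2+5\gamma}\log T\big).\tag{8}$$

**Step 4: the policy misses the ending.** The number of arms pulled more than $m$ times is at most $B/((1-\epsilon)T)$. We have

$$\frac{1-\eta}{(1-\epsilon)^2(1-2\epsilon)}\le\frac{1-\eta}{1-\eta/2}<1-\frac\eta2 ,$$

so this number is at most $(1-\eta/2)d$ for large $T$. Hence for some $j\in[d]$, the event $\mathcal E_j=\{\tau_j\le m,\ i_{\rm out}\ne j\}$ has probability at least $\eta/2-1/d$ in the reference instance. By Lemma 1 and (6), its probability in instance $j$ is at least $\eta/3$.

On $\mathcal E_j$ the returned model has loss at least $h_+(T)$. The regret is then at least $h(T)-\phi_j(T)/2\ge h(T)/2$. So in instance $j$,

$$\mathbb E[R]\ge\frac\eta{12}\,T^{-1/2+10\gamma}.$$

By (8), this exceeds $T^\gamma R^*(\mathcal C_j)$ for large $T$. ∎

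## B Proofs for Section 5

### B.1 Two lemmas

The first lemma is a local form of the bound in [13]. We include its proof for completeness.

**Lemma 4.** *If $S$ is a dominant $k\times k$ submatrix of $A$, then $|c_{ip}|\le2$. If, in addition, $A$ is entrywise within $\varepsilon$ of a matrix of rank at most $k$, then $|\Gamma_{iI}|\le2(k+1)^2\varepsilon$.*

*Proof.* By Cramer's rule, $c_{ip}\det S$ is the determinant of $S$ with row $p$ replaced by row $i$. This gives the first claim.

Suppose $\Gamma_{iI}\ne0$. Then $i\notin P$ and $I\notin Q$. Let $M$ be $S$ bordered by row $i$ and column $I$. The Schur complement formula gives $|\det M|=|\Gamma_{iI}|\,|\det S|$. Every $k\times k$ submatrix of $M$ comes from $S$ by exchanging at most one row and at most one column. So all entries of $M^{-1}$ are at most $2/|\Gamma_{iI}|$ in absolute value.

By assumption, $M-E$ is singular for some $E$ with entries bounded by $\varepsilon$. Thus $x=M^{-1}Ex$ for some $x\ne0$. Taking maximum norms gives $1\le2(k+1)^2\varepsilon/|\Gamma_{iI}|$. ∎

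For $v\in\mathbb R^n$ define the multiscale norm

$$\|v\|_*=\max_I\ |I|^{-1/2}\Big|\sum_{\tau\in I}v(\tau)\Big|,$$

where $I$ ranges over the intervals of $[n]$. By Cauchy–Schwarz, $\|v\|_*\le\|v\|_n$.

**Lemma 5.** *If $v$ has at most $q$ monotone pieces, then $\|v\|_n\le\chi\|v\|_*$, where $\chi=\sqrt{2q(1+\log n)}$.*

*Proof.* Split $[n]$ into at most $2q$ intervals on each of which $v$ has constant sign and $|v|$ is monotone. List the values in one such interval as $v_1,v_2,\dots$, starting from the end where $|v|$ is largest. Then

$$|v_l|\le\frac{|v_1+\dots+v_l|}l\le\frac{\|v\|_*}{\sqrt l}.$$

Square and sum over $l$ and over the intervals. ∎

### B.2 Proof of Theorem 4

Let $\mathcal G$ be the event that $|\sum_{\tau\in I}\xi_i(\tau)|\le\lambda\sqrt{|I|}$ for all arms $i$ and all intervals $I\subseteq[T]$. It fails with probability at most $KT(T+1)e^{-\lambda^2/2}\le1/T$. We work on $\mathcal G$.

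*The final losses of the pilots.* The mean of $\mu_p$ over its last $m$ steps lies between $\mu_p(T)$ and $\mu_p(T)+u(m)$. Hence

$$0\le Z_p-\mu_p(T)\le\min_m\big\{u(m)+2\lambda/\sqrt m\big\}\le2\lambda\nu .\tag{9}$$

*The number of pilots.* Let $J$ subtract from a vector its mean over $[n]$. Then $\|J\xi_i\|_*\le2\lambda$. On $[n]$, write $\mu_i=v_i+e_i$ with $v_i\in V$ and $\|e_i\|_n\le1$. We get

$$\|JX_i-Jv_i\|_*\le2\lambda+1\le3\lambda .$$

Since $V$ contains the constants, $JV$ has dimension at most $r$. So $A$ is entrywise within $3\lambda$ of a matrix of rank at most $r$. By Lemma 4, the selection stops with $k\le r$. When it stops, $|c_{ip}|\le2$ and $|\Gamma_{iI}|\le6(r+1)^2\lambda$.

*The prediction error.* Fix an arm $i$. With bars denoting means over $[n]$, define on all of $[T]$

$$f=(\mu_i-\bar\mu_i)-\sum_{p\in P}c_{ip}(\mu_p-\bar\mu_p).$$

Each bracket lies in $\mathcal D$, because $\mathcal C$ contains the constants. So $f\in s\mathcal D$, where $s=2r+1\le(r+1)^2$. The bounds on $\Gamma$ and on the noise give

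$$\|f\|_*\le6(r+1)^2\lambda+2s\lambda\le8(r+1)^2\lambda .$$

On $[n]$ we have $f=v+e$ with $v\in V$ and $\|e\|_n\le s$. By Lemma 5,

$$\|f\|_n\le\chi\,(\|f\|_*+s)+s\le10(r+1)^2\lambda\chi .$$

Now (3) gives $|f(T)|\le10(r+1)^2\lambda\chi\,\omega(n)$. From (2),

$$\widehat\mu_i-\mu_i(T)=-f(T)+\Big(\bar\xi_i-\sum_pc_{ip}\bar\xi_p\Big)+\sum_pc_{ip}\big(Z_p-\mu_p(T)\big).$$

In absolute value, the second term is at most $s\lambda/\sqrt n\le s\lambda\,\omega(n)$. By (9), the third is at most $4r\lambda\nu$. Adding the three bounds proves the theorem. All of them hold deterministically on $\mathcal G$, so the dependence of the pilots and coefficients on the noise causes no difficulty. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 5

On the event of Theorem 4 there are at most $r$ pilots. So EPC does not stop in line 2, and it makes at most $Kn+(r+1)T$ pulls. Its output is fully trained, so the regret is at most $2\max_i|\widehat\mu_i-\mu_i(T)|$. The complementary event contributes at most $1/T\le\omega(n)$ to the expectation. Since $\lambda\chi=O(\sqrt q\log T)$, the first bound follows.

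For $n=\lfloor2T/K\rfloor$ we have $Kn\le2T$, and Theorem 1 gives $\omega(n)+\nu\le128R^*$. ∎

### C.2 Proof of Proposition 1

For $n$ bounded in terms of $\eta$, take $V=\mathbb R^n$. Assume from now on that $n$ is large, and put $L=\log n$.

**Step 1: the nodes.** Let $t_1,\dots,t_d$ consist of two groups:

- the nodes of Lemma 3 with $\theta=1+\eta/2$ and $s_j\le L+\sqrt L$;
- the points $e^l$ for $l=0,\dots,\lceil L\rceil$, each repeated $\lceil2\log L\rceil$ times.

Then $d=(\theta+o(1))L^2/(2\pi^2)$. Define

$$Q(z)=\prod_j(z+t_j),\qquad W(z)=\prod_j\frac{z-t_j}{z+t_j}.$$

Let $x\in[1,n]$. By Lemma 3(a) and $\theta>1$, the first group contributes a factor $O_\eta(x^{-1/2})$ to $|W(x)|$. Some $l$ is within $1/2$ of $\log x$, and $\tanh(1/4)<1/e$. So the second group contributes a factor at most $L^{-2}$. Therefore

$$|W(x)|=O_\eta\big(x^{-1/2}L^{-2}\big),\qquad x\in[1,n].\tag{10}$$

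**Step 2: rational approximation.** Let $f\in\mathcal M$ and $F(z)=\int e^{-sz}dm(s)$, so that $f(\tau)=F(\tau-1)$. The function $F$ is analytic in the right half-plane, and it is continuous and bounded by 1 on the closure. For $x>0$, Cauchy's formula gives

$$F(x)=\frac1{2\pi}\int_{\mathbb R}F(\mathrm iy)\,\frac{x+n}{(\mathrm iy+n)(x-\mathrm iy)}\,dy .$$

Define $\tilde F(x)$ by inserting the factor $1-W(x)/W(\mathrm iy)$ into this integral.

As a function of $x$, this factor is a polynomial of degree at most $d$ divided by $Q(x)$, and it vanishes at $x=\mathrm iy$. For each $y$, the new integrand therefore has the form $p(x)/Q(x)$ with $\deg p\le d$. These functions form a finite-dimensional space, so $\tilde F$ has the same form. It is real, by the symmetry $y\mapsto-y$.

Since $|W(\mathrm iy)|=1$, for $x\in[1,n]$ we obtain

$$|F(x)-\tilde F(x)|\le\frac{|W(x)|}{2\pi}\int_{\mathbb R}\frac{2n\,dy}{\max\{n,|y|\}\max\{1,|y|\}}=\frac2\pi(2+L)\,|W(x)| .$$

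By (10), $\sum_{x=1}^{n-1}|F(x)-\tilde F(x)|^2=O_\eta(1/L)$. This is at most 1 for large $n$.

**Step 3: the space $V$.** Let $V$ consist of the vectors $v\in\mathbb R^n$ with $v(1)$ arbitrary and

$$v(\tau)=\frac{p(\tau-1)}{Q(\tau-1)}\quad(\tau\ge2),\qquad\deg p\le d .$$

This space contains the constants and has dimension at most $d+2$. By Step 2, every $f\in\mathcal M$ is within distance 1 of it.

The derivative of $p/Q$ either vanishes identically or has at most $2d-1$ zeros. Counting the first coordinate separately, each $v\in V$ has at most $2d+1$ monotone pieces. The proposition follows with $r=d+1$. ∎

### C.3 Proof of Theorem 6

Let $n=\lfloor2T/K\rfloor$, and take $r$ from Proposition 1. Every family $\mathcal C\subseteq\mathcal M$ has type $(r,2r+1)$ at depth $n$. If $C'_\eta\ge C_\eta+3$, then $B\ge(r+3)T$, so Theorem 5 applies. Its factor is

$$O\big((r+1)^2\sqrt{2r+1}\,\log T\big)=O_\eta\big((\log T)^6\big).$$

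The inputs $n$ and $B$ do not depend on $\mathcal C$, so one policy satisfies the bound for all families. ∎
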